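\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\TCAB}{\texttt{TCAB}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A Short Proof for Tree-Coupled A/B/n Testing:\\
Exactness and Optimal Query Cost via First-Step Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform that compares several adaptive policies can save interactions by letting the policies share rewards. \citet{wen2026} showed that Tree-Coupled A/B Testing (\TCAB) does so without changing the trajectory law of any policy, at an expected cost per round of one query plus the sum of the total-variation distances on the tree edges, and that no conditionally exact edge-local design on the same tree is cheaper. We give a shorter proof for the same algorithm under the same assumptions. Exactness comes from adding two first-step equations, in which the unknown output law of the rejection loop cancels. The cost identity and the lower bound both come from one pointwise inequality that \TCAB\ turns into an equality. The proof needs no normalized residual laws, no degenerate cases, no disintegration, and no prior result on couplings or rejection sampling. We also recover the regret-to-cost bound, and we prove the variance bound with one martingale instead of two, which lowers its leading constant from $15$ to $6$.
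\end{abstract}

\section{Introduction}

The expensive part of an online experiment is often the feedback: a user has to be exposed to an action, or an expert has to supply a label. Running $J$ learning policies separately for $T$ rounds pays this price $JT$ times. Policies that take the same action in the same context could share one outcome. However, a shared outcome enters each policy's history, so careless sharing changes the very trajectories that the experiment is meant to compare.

The \TCAB\ design of \citet{wen2026} avoids this distortion. In each round it places the policies on a rooted tree. A child either copies its parent's context--action pair, and then shares the parent's reward, or redraws a pair in a rejection loop. The main theorem about the design has two parts \citep[Theorems 5.1 and 5.2]{wen2026}. Every policy keeps its standalone trajectory law, and the expected number of queries satisfies an exact total-variation formula that is optimal in the edge-local class.

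The original proof is elementary, but it reaches the algorithm through three coupling lemmas. The first builds a maximal coupling from a normalized overlap and two mutually singular residual laws, and proves it optimal. The second finds the output law of the rejection loop and identifies the sampler with that coupling. Both treat degenerate overlaps separately. The third disintegrates the edge couplings and glues them along the tree.

Our starting point is that the output law of the loop never has to be found. The mass $\lambda$ that a child copies from its parent is also the mass that it discards from each of its own proposals. Let $\alpha$ be the total mass of $\lambda$, let $\nu$ be the child's target law, and let $\kappa$ be the output law of the loop. Then
\[
\text{law of the child}=\lambda+(1-\alpha)\kappa,
\qquad
\kappa=\nu-\lambda+\alpha\kappa .
\]
Adding these equations shows that the child has law $\nu$. The cost then requires no joint law: on every sample path, the mismatch indicator of an edge is a function of the parent's pair minus the same function of the child's pair.

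\paragraph{Contributions.}
\begin{enumerate}
\item We prove both parts of the main theorem (Theorems \ref{thm:exact} and \ref{thm:cost}) for arbitrary history-dependent policies and predictable trees. The cancellation above and one pointwise inequality replace the three coupling lemmas. Almost-sure termination comes out of the same cancellation. Appendices \ref{app:edge} and \ref{app:main} contain the whole proof.
\item We derive the two efficiency guarantees from the main theorem. The regret-to-cost bound (Theorem \ref{thm:regret}) is unchanged and is included for completeness. The variance bound (Theorem \ref{thm:variance}) has a shorter proof and a smaller constant.
\end{enumerate}

\section{Related literature}

\paragraph{Feedback sharing between learning algorithms.}
\citet{meng2026} compare two context-free bandit algorithms by replaying the rewards of one to the other, and obtain unbiasedness together with cost and variance guarantees. The closest work is \citet{wen2026}. The model, the algorithm, and the four theorems below are from that paper, apart from the improved constant. We also retain its routine steps: induction over depth and time, conditioning on the pairs before drawing rewards, and counting components.

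\paragraph{Sampling from maximal couplings.}
The rule used on each edge is a classical sampler for the maximal coupling with independent residuals \citep{thorisson2000,lindvall2002}. The shortest earlier verification we know is that of \citet[Section 4.1 of the arXiv version]{jacob2020}. It introduces the normalized residual, appeals to the correctness of rejection sampling, and then invokes the coupling inequality. \citet{sherman2021} chain the same sampler along a path to limit switching in online optimization. Conditioning on the first trial of a loop is a textbook device. We use it to eliminate the loop's law without solving for it.

\paragraph{Certificates of maximality.}
Testing two laws on the set where one density exceeds the other is also classical; it is Kantorovich duality for the discrete metric \citep{villani2009}. \citet[Corollary 3.2]{oleary2021} characterize maximal couplings through this set and call the result the Hahn maximality condition. Inequality \eqref{eq:certificate} below is a pointwise form of that idea, which we check directly on the algorithm. Maximality on all pairs of three or more laws can be impossible \citep{angel2019}, and the optimality statement here, like the original, concerns tree edges only.

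\section{Problem formulation}

\subsection{Contextual environment}

Contexts take values in a standard Borel space $\X$ and are drawn independently from $P_X$. There are $K$ actions, and $\Zcal:=\X\times[K]$ is the space of context--action pairs. Rewards are governed by a probability kernel $Q(\cdot\mid z)$, $z\in\Zcal$.

\begin{assumption}[Fresh stationary outcomes]
\label{ass:env}
Given everything drawn before them, reward queries return independent draws, with law $Q(\cdot\mid z)$ for a query at $z$. A discarded proposal yields no reward and affects neither the policies nor the environment.
\end{assumption}

This assumption is in force throughout.

\subsection{Policies and standalone runs}

Policy $j\in\{0,\dots,J-1\}$ is given by measurable kernels $\pi_{j,t}(a\mid h,x)$. Its pair in round $t$ is $Z_t^j=(X_t^j,A_t^j)$, its history is $H_t^j=(Z_s^j,R_s^j)_{s\le t}$, and its total reward is $S_j(T):=\sum_{t\le T}R_t^j$.\footnote{An internal state that the policy updates from its own history and fresh randomness can be recorded in $H_t^j$. The update is the same kernel in both experiments, so the proofs are unaffected.} In a \emph{standalone run}, the law of $(Z_t^j,R_t^j)$ given $H_{t-1}^j=h$ is
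\begin{equation}
\nu_{j,t}^h(\mathrm{d}z)\,Q(\mathrm{d}r\mid z),
\qquad\text{where}\quad
\nu_{j,t}^h(\mathrm{d}x,a):=P_X(\mathrm{d}x)\,\pi_{j,t}(a\mid h,x).
\label{eq:standalone}
\end{equation}

\section{The tree-coupled design}

\subsection{Conditional context--action laws}

Write $\Fcal_{t-1}$ for all the information generated before round $t$. The policies are the vertices of a rooted tree with edge set $E_t$. The tree is \emph{predictable}, meaning $\Fcal_{t-1}$-measurable. Conditioning on $\Fcal_{t-1}$ therefore fixes the tree and all histories, and within a round we abbreviate
\[
Z^j:=Z_t^j,\qquad
\nu_j:=\nu_{j,t}^{H_{t-1}^j},\qquad
f_j(x,a):=\pi_{j,t}(a\mid H_{t-1}^j,x).
\]
Thus $f_j$ is the density of $\nu_j$ with respect to $\rho:=P_X\otimes\text{counting}$. For an edge $e$ with parent $p$ and child $v$, put
\[
D_{e,t}:=\ind\{Z^p\ne Z^v\},
\qquad
\delta_{e,t}:=\TV(\nu_p,\nu_v)=\int(f_p-f_v)_+\dd\rho .
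\]

\subsection{One-sided rejection and reward inheritance}

Round $t$ of \TCAB\ \citep[Algorithm 1]{wen2026} runs as follows. Every draw uses fresh randomness, and we read $0/0$ as $1$.
\begin{enumerate}
\item The root $r$ draws $Z^r\sim\nu_r$.
\item The other vertices are processed in order of depth. For a child $v$ of $p$, let $m:=\min\{f_p,f_v\}$.
\begin{itemize}
\item \emph{Copy.} With probability $m(Z^p)/f_p(Z^p)$, set $Z^v:=Z^p$.
\item \emph{Redraw.} Otherwise, propose $Y\sim\nu_v$ and discard it with probability $m(Y)/f_v(Y)$. Repeat until a proposal survives, and let $Z^v$ be that proposal.
\end{itemize}
\item Delete the edges with $D_{e,t}=1$. Each remaining component makes one reward query at its common pair, and all its members append that pair and reward to their histories.
\end{enumerate}
Let $N_t$ count the queries in round $t$, and let $N(T):=\sum_{t\le T}N_t$.

\section{Exactness and reward-query efficiency}

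\subsection{Exact trajectory marginals}

\begin{theorem}[Exactness; Theorem 5.1 of \citealp{wen2026}]
\label{thm:exact}
For any finite $T$ and $J$, any policies, and any predictable trees, \TCAB\ terminates almost surely, and each history $H_T^j$ has the law of a standalone run of policy $j$.
\end{theorem}

In particular, when rewards are integrable, $S_j(T)$ and $S_j(T)-S_i(T)$ are unbiased for the standalone values and their differences.

\subsection{Exact query cost and edge-local optimality}

\begin{definition}[Comparison class]
A design is \emph{conditionally exact} if, for all $j$ and $t$, the law of $(Z_t^j,R_t^j)$ given $\Fcal_{t-1}$ is \eqref{eq:standalone} with $h=H_{t-1}^j$. It is \emph{edge-local} if every policy makes its own query, except that a child whose pair equals its parent's may take the parent's reward instead.
\end{definition}

\begin{theorem}[Cost and optimality; Theorem 5.2 of \citealp{wen2026}]
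\label{thm:cost}
\TCAB\ is conditionally exact and edge-local. It satisfies $N_t=1+\sum_{e\in E_t}D_{e,t}$ pathwise, and
\begin{equation}
\E[N_t\mid\Fcal_{t-1}]=1+\sum_{e\in E_t}\delta_{e,t},
\qquad
\E[N(T)]=T+\E\sum_{t=1}^T\sum_{e\in E_t}\delta_{e,t}.
\label{eq:cost}
\end{equation}
Given the same past and the same tree, every conditionally exact edge-local design has $\E[N_t\mid\Fcal_{t-1}]\ge1+\sum_{e\in E_t}\delta_{e,t}$.
\end{theorem}

Taking $E_t$ to be a star gives the cost of comparison with a baseline. Minimizing over $E_t$ shows that a minimum-spanning tree for the weights $\TV(\nu_i,\nu_j)$ is optimal in this class for the current round.

\subsection{Query cost under low regret}

In the remaining two results, rewards lie in $[0,1]$. Let $\mu(x,a)$ be the mean of $Q(\cdot\mid x,a)$, let $\mu_*(x):=\max_a\mu(x,a)$, and let $\ell_t^j:=\mu_*(X_t^j)-\mu(Z_t^j)$. With $d_{j,t}$ the degree of $j$ in the tree of round $t$, define
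\[
L_j(T):=\sum_{t=1}^T\ell_t^j,
\qquad
\mathcal R_{\deg}(T):=\E\sum_{t=1}^T\sum_jd_{j,t}\,\ell_t^j .
\]
Let $\Delta(x)$ be the gap between the best and second-best mean rewards at $x$, and let $F_\Delta(\eps):=P_X\{\Delta\le\eps\}$.

\begin{theorem}[Regret to cost; Theorem 5.3 of \citealp{wen2026}]
\label{thm:regret}
If the best action $a^*(x)$ is unique for $P_X$-almost every $x$, then for all $\eps>0$, \TCAB\ satisfies
\[
\E[N(T)]-T\le2(J-1)T\,F_\Delta(\eps)+\mathcal R_{\deg}(T)/\eps .
\]
If also $J$ is fixed and $\E[L_j(T)]=o(T)$ for all $j$, then $\E[N(T)]=T+o(T)$.
\end{theorem}

\subsection{Variance of policy contrasts}

Let $P_{ij,t}$ be the path from $i$ to $j$ in the tree of round $t$, and let $W_{ij}(T):=\E\sum_{t\le T}\sum_{e\in P_{ij,t}}D_{e,t}$.

\begin{theorem}[Pairwise variance]
\label{thm:variance}
For all $i$ and $j$, \TCAB\ satisfies
\[
\Var\bigl(S_j(T)-S_i(T)\bigr)\le6\,W_{ij}(T)+6\Var L_i(T)+6\Var L_j(T).
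\]
\end{theorem}

Theorem 5.4 of \citet{wen2026} is this bound with $15\,W_{ij}(T)$ as the first term.

\appendix

\section{First-step cancellation on one edge}
\label{app:edge}

Probabilities in this appendix are conditional on $\Fcal_{t-1}$.

\begin{lemma}
\label{lem:edge}
If $v$ is a child of $p$ and $Z^p\sim\nu_p$, then step 2 for $v$ terminates almost surely and $Z^v\sim\nu_v$.
\end{lemma}

\begin{proof}
For measurable $G\subseteq\Zcal$, let $\lambda(G):=\int_Gm\dd\rho$, and let $\alpha:=\lambda(\Zcal)$. By step 2, $\lambda(G)$ is the probability that $Z^p$ lies in $G$ and is copied. It is also the probability that a given proposal lies in $G$ and is discarded.

Let $\kappa(G)\in[0,1]$ be the probability that the redraw loop, once started, stops at a point of $G$. The loop does not use $Z^p$, and it starts afresh after each discard. Splitting on the copy decision, and then on the loop's first proposal, gives
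\begin{align*}
\Pp(\text{the step ends with }Z^v\in G)&=\lambda(G)+(1-\alpha)\kappa(G),\\
\kappa(G)&=\nu_v(G)-\lambda(G)+\alpha\kappa(G).
\end{align*}
Add the two lines and cancel $\kappa(G)$: the probability on the first line is $\nu_v(G)$. The case $G=\Zcal$ is termination.
\end{proof}

\section{Proofs of exactness and query cost}
\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We induct on $t$, starting from the empty histories. Condition on $\Fcal_{t-1}$. The root has law $\nu_r$, so Lemma \ref{lem:edge}, applied down the tree, shows that the round terminates and $Z^j\sim\nu_j$ for every $j$. Given all the pairs, $R_t^j$ is the result of a query at $Z^j$, so it has law $Q(\cdot\mid Z^j)$ by Assumption \ref{ass:env}. Hence \TCAB\ is conditionally exact. The conditional law just found depends on $\Fcal_{t-1}$ only through $H_{t-1}^j$. Therefore $H_t^j$ extends $H_{t-1}^j$ by the kernel \eqref{eq:standalone}, as it does in a standalone run.
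\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Condition on $\Fcal_{t-1}$. For an edge $e=(p,v)$, let $B_e:=\{f_p>f_v\}$. Every edge-local design satisfies, pathwise,
\begin{equation}
N_t\ \ge\ 1+\sum_{e\in E_t}D_{e,t}
\ \ge\ 1+\sum_{e=(p,v)\in E_t}\bigl(\ind_{B_e}(Z^p)-\ind_{B_e}(Z^v)\bigr).
\label{eq:certificate}
\end{equation}
The first inequality holds because the root and every mismatched child must query. The second holds term by term.

For \TCAB\ both are equalities. Assign each component's query to its vertex nearest the root. These vertices are exactly the root and the mismatched children, which gives edge-locality and the first equality. For the second, both terms of an edge are $0$ after a copy. The copy probability is $1$ outside $B_e$ and the discard probability is $1$ inside $B_e$. So a redraw forces $Z^p\in B_e$ and $Z^v\notin B_e$, and both terms are then $1$.

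Under any conditionally exact design, including \TCAB\ by the previous proof, the term of $e$ on the right of \eqref{eq:certificate} has mean $\nu_p(B_e)-\nu_v(B_e)=\delta_{e,t}$. This proves the lower bound and the first identity in \eqref{eq:cost}. Taking expectations and summing over $t$ gives the second.
\end{proof}

\section{Proof of regret-based efficiency}

This is the argument of \citet{wen2026}, with its overlap estimate read as a triangle inequality.

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Let $\nu_*$ be the law of $(X,a^*(X))$ for $X\sim P_X$. If $A_t^j\ne a^*(X_t^j)$, then $\Delta(X_t^j)\le\eps$ or $\ell_t^j>\eps$. Conditional exactness and Markov's inequality give
\[
\TV(\nu_*,\nu_j)=\int\bigl(1-f_j(x,a^*(x))\bigr)P_X(\mathrm{d}x)
=\Pp\bigl(A_t^j\ne a^*(X_t^j)\mid\Fcal_{t-1}\bigr)
\le F_\Delta(\eps)+\frac{\E[\ell_t^j\mid\Fcal_{t-1}]}{\eps}.
\]
By the triangle inequality, $\sum_{e\in E_t}\delta_{e,t}\le\sum_jd_{j,t}\TV(\nu_*,\nu_j)$. The degrees are $\Fcal_{t-1}$-measurable and sum to $2(J-1)$, so \eqref{eq:cost} yields the stated bound.

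For the last claim, $\mathcal R_{\deg}(T)\le(J-1)\sum_j\E[L_j(T)]=o(T)$. Divide the bound by $T$, let $T\to\infty$, and then let $\eps\downarrow0$. Uniqueness of the best action gives $F_\Delta(\eps)\to0$.
\end{proof}

\section{Proof of the variance result}

\citet{wen2026} bounds context noise and reward noise by separate martingales. Adding each round's regret to its reward handles them together.

\begin{proof}[Proof of Theorem \ref{thm:variance}]
Let $\xi_t^j:=R_t^j+\ell_t^j\in[0,2]$. By conditional exactness, $\E[\xi_t^j\mid\Fcal_{t-1}]=\int\mu_*\dd P_X$ for every $j$. Hence $M:=\sum_{t\le T}(\xi_t^j-\xi_t^i)$ is a sum of martingale differences. Each is at most $2$ in absolute value and vanishes unless some edge of $P_{ij,t}$ mismatches. By orthogonality, $\Var M\le4W_{ij}(T)$. Since $S_j(T)-S_i(T)=M+L_i(T)-L_j(T)$, the triangle inequality in $L^2$ gives
\[
\sqrt{\Var\bigl(S_j(T)-S_i(T)\bigr)}
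\le2\sqrt{W_{ij}(T)}+\sqrt{\Var L_i(T)}+\sqrt{\Var L_j(T)} .
\]
Square and apply Cauchy--Schwarz, using $2^2+1^2+1^2=6$.
\end{proof}

\end{document}
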